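# Universality and Hardness of the Inverse Problem for LQG MFGs with One Initial Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lambrecht and Laurière recover controls and costs in Linear-Quadratic-Gaussian (LQG) Mean Field Games (MFGs) by linear algebra and semidefinite programming, from trajectories with at least two initial covariances. We show that with one initial covariance the problem is, in the worst case, as general as solving polynomial equations. Let $V$ be a compact real algebraic set. In every large enough dimension, for any invertible control, noise and initial covariance matrices, we construct a drift matrix and observations whose compatible controls form a set homeomorphic to $V$, even if every initial mean is observed. When those three matrices are the identity, deciding whether closed-form observations come from an admissible cost is complete for the existential theory of the reals. Unless NP = RP, the control cannot be computed in polynomial time even when it is unique. For polynomially bounded costs and a logarithmic horizon, fitting the data to inverse-polynomial accuracy is NP-hard. Finally, in dimension $4m+1$, an identifiable control may satisfy no Hölder estimate with exponent above $2^{-m}$.

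## 1 Introduction

Mean Field Games [1, 2] model a large population of agents, each of whom optimizes against the behavior of the others. In the inverse problem, an observer sees how the population moves and asks which costs and controls explain this motion.

When feedback laws or individual trajectories are available, inverse linear-quadratic control is classical [3, 4], and it has been extended to games [5]. Less is known when only the population is observed. Zhang and Ringh [6] recover the state cost of non-interacting discrete-time agents by a semidefinite program (SDP), with the control weight $R$ known. Lambrecht and Laurière [7] treat LQG MFGs in which all cost matrices are unknown. Under rank conditions, they obtain the control from linear equations and consistent costs from an SDP. In dimension greater than one, their first rank condition requires two different initial covariances.

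An observer often cannot change the initial dispersion of a population, and one may hope that the time course of a single covariance makes up for the missing experiment. For linear diffusions with unconstrained drift, Guan et al. [8] trace non-identifiability to rotations that preserve every marginal. If the noise is known, the resulting ambiguity is an affine space of drifts. In a game, the drift must also be optimal for some cost, and it may depend on time.

We ask three questions about observations that share one initial covariance: (i) what the set of compatible controls can look like, (ii) whether a compatible cost or control can be found efficiently, and (iii) how stable the control is when it is unique.

Our contributions are as follows. First, for any invertible noise and initial covariance, the compatible controls can form any compact real algebraic set, up to homeomorphism, once the dimension is large enough (Theorem 2). Second, for isotropic noise and initial covariance, the inverse problem is $\exists\mathbb R$-complete. It remains hard when the control is unique, and when bounded costs only have to fit approximately over a logarithmic horizon (Theorems 3 and 4). Third, the Hölder exponent of an identifiable control can be exponentially small in the dimension (Theorem 5). One suitable additional covariance restores uniqueness and convexity for every cost (Proposition 1). Our lower bounds are worst-case statements, in which the drift matrix is chosen after the initial covariance.

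To our knowledge, these are the first such results for this inverse problem. Universality theorems go back to Mnëv [9], and Datta [10] proved one for the equilibria of finite games. Cubitt, Eisert and Wolf [11] showed that recovering a Markov generator from discrete-time data is NP-hard; here the whole time course is observed. We borrow three known ideas: an optimal gain is diagonalizable over the reals [3], polynomials can be written as Schur complements of affine matrices, and repeated squaring produces small Łojasiewicz exponents [12].

Section 2 sets up the problem, and Section 3 characterizes the compatible costs. Section 4 contains the main results, Section 5 gives an example, and Section 6 concludes.

## 2 Background and problem setting

**Notation.** As in [7], $M^\dagger$ is the transpose of $M$, and $\mathbb S^n_+$, $\mathbb S^n_{++}$ are the positive semidefinite and positive definite matrices. We write $|\cdot|$ for the Euclidean and operator norms. For a vector $\omega$, $\omega^2$ is its componentwise square, and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes absolute constants that may change from line to line.

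### 2.1 Dynamics and equilibrium

The observer knows the horizon $T>0$ and the $n\times n$ matrices $A,B,\sigma$, with $B$ invertible. The unknown cost is
$$\gamma_2=(R,Q,Q_T,\bar Q,\bar Q_T)\in\Gamma_2=\mathbb S^n_{++}\times(\mathbb S^n_+)^4 .$$
An agent follows $dX_t=(AX_t+B\alpha_t)dt+\sigma dW_t$, with $X_0\sim\mathcal N(\bar x_0,\Sigma_0)$, and minimizes
$$\mathbb E\Big[\int_0^T\big(X_t^\dagger QX_t+\alpha_t^\dagger R\alpha_t+X_t^\dagger\bar Q\bar x_t\big)dt+X_T^\dagger Q_TX_T+X_T^\dagger\bar Q_T\bar x_T\Big],$$
where $\bar x_t$ is the population mean. Set $2\nu=\sigma\sigma^\dagger$, $S=BR^{-1}B^\dagger$ and $K_t=SP_t$. The equilibrium mean and covariance satisfy
$$\dot P+PA+A^\dagger P-PSP+Q=0,\qquad P_T=Q_T,\tag{1}$$
$$\dot\Sigma=(A-K)\Sigma+\Sigma(A-K)^\dagger+2\nu,\tag{2}$$
$$\dot{\bar x}=(A-K)\bar x-Sr,\tag{3}$$
$$-\dot r=(A-K)^\dagger r+\tfrac12\bar Q\bar x,\qquad r_T=\tfrac12\bar Q_T\bar x_T.\tag{4}$$
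This system has a unique solution, and $P_t\succeq0$ [7, §3.1]. The equilibrium control is $\alpha_t=-B^{-1}(K_tX_t+Sr_t)$. We call $K$ the **gain**.

### 2.2 Objectives

Except in Section 4.5, $\sigma$ is invertible and all observed trajectories start from the same $\Sigma_0\in\mathbb S^n_{++}$. We use observations that have a closed form. For a Hurwitz matrix $F$, let $\Sigma^F$ solve
$$\dot\Sigma^F=F\Sigma^F+\Sigma^FF^\dagger+2\nu,\qquad \Sigma^F_0=\Sigma_0 .$$
The matrix $F$ only describes the data. It need not be the closed-loop matrix of any game.

**Definition 1.** Let $\mathcal C(F)$ be the set of costs in $\Gamma_2$ whose covariance is $\Sigma^F$ on $[0,T]$. For $G\in\mathbb R^{n\times n}$, let $\mathcal C(F,G)\subset\mathcal C(F)$ consist of those costs whose mean is $e^{Gt}\bar x_0$ for every $\bar x_0\in\mathbb R^n$.

Thus $\mathcal C(F)$ corresponds to a single trajectory with $\bar x_0=0$. By linearity, $\mathcal C(F,G)$ corresponds to $n$ trajectories whose initial means form a basis, as in [7, §4.3]. Any other nonempty collection of initial means gives a set between the two. Our questions are:

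- **(Q1)** *Which sets of gains can $\mathcal C(F)$ and $\mathcal C(F,G)$ produce?*
- **(Q2)** *How hard is it to find a compatible cost or gain?*
- **(Q3)** *If the gain is unique, how does it depend on the data?*

If $J\Sigma_0J^\dagger=I$, the change of variables $X\mapsto JX$, $\alpha\mapsto JB\alpha$ acts on costs by congruence and on gains by similarity. We therefore assume $B=\Sigma_0=I$ in the proofs, so that $S=R^{-1}$. Orthogonal changes of basis remain available.

## 3 Rigidity and hidden rotations

### 3.1 Compatible gains are constant

At each time, (2) leaves $n(n-1)/2$ entries of $K_t$ free. We first show that the Riccati equation prevents them from varying with time.

**Lemma 1.** *Let $P$ be a symmetric solution of the differential equation in (1) on $[0,\tau]$, with $|P_t|\le\varrho$. Let $\Sigma$ solve (2), with $aI\preceq\Sigma_t\preceq bI$ and $a>0$. If $\beta>0$ and $2\nu\succeq\beta bI$, then*
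$$|P_h-P_0|\le 2\varrho\,\frac ba\,e^{-\beta(\tau-h)},\qquad 0\le h\le\tau .$$

*Proof.* Let $\Phi(s,t)$ be the transition matrix of $A-K$. For $s\ge t$, set $Y_s=\Phi(s,t)^{-1}\Sigma_s(\Phi(s,t)^{-1})^\dagger$. By (2),
$$\dot Y_s=\Phi^{-1}(2\nu)(\Phi^{-1})^\dagger\succeq\beta Y_s .$$
Hence $Y_s\succeq e^{\beta(s-t)}\Sigma_t$, which gives $|\Phi(s,t)|^2\le (b/a)e^{-\beta(s-t)}$.

By (1), the difference $\Delta_t=P_{t+h}-P_t$ satisfies
$$\dot\Delta_t=-(A-K_t)^\dagger\Delta_t-\Delta_t(A-K_{t+h}).$$
Therefore $\Delta_0=\Phi(\tau-h,0)^\dagger\Delta_{\tau-h}\Phi(\tau,h)$, and the bound follows. ∎

**Theorem 1.** *If $\sigma$ is invertible and $F$ is Hurwitz, every cost in $\mathcal C(F)$ has a constant gain.*

*Proof.* Continue $P$ beyond $T$ to its maximal interval of existence $[0,\tau^*)$. It stays symmetric and is real-analytic. Since $\Sigma=\Sigma^F$ is analytic too, (2) holds on all of $[0,\tau^*)$.

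The path $\Sigma^F$ is positive definite and converges to a positive definite limit. So $aI\preceq\Sigma^F_t\preceq bI$ on $[0,\infty)$ for some $a,b>0$, and $\dot\Sigma^F$ is bounded. By (2), the matrix $E_t=\Sigma_t^{-1/2}K_t\Sigma_t^{1/2}$ has a bounded symmetric part. It is similar to $S^{1/2}P_tS^{1/2}$, so its spectrum is real. In Frobenius norm,
$$0\le 4\operatorname{tr}(E_t^2)=\|E_t+E_t^\dagger\|_F^2-\|E_t-E_t^\dagger\|_F^2 .$$
The skew part is therefore bounded as well. It follows that $P$ is bounded and $\tau^*=\infty$. Letting $\tau\to\infty$ in Lemma 1 gives $P_h=P_0$ for all $h$. ∎

Define the space of **hidden rotations**
$$\mathfrak h(F)=\{H\in\mathbb R^{n\times n}: H\Sigma^F_t+\Sigma^F_tH^\dagger=0\text{ for all }t\in[0,T]\}.$$

**Lemma 2.** *Let $\gamma_2\in\Gamma_2$ and $K=R^{-1}Q_T$. The gain is constant, and then equal to $K$, if and only if*
$$Q=K^\dagger RK-RKA-A^\dagger RK.\tag{5}$$
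*Suppose that (5) holds. The covariance is $\Sigma^F$ if and only if $K-A+F\in\mathfrak h(F)$. The mean is $e^{Gt}\bar x_0$ for every $\bar x_0$ if and only if*
$$\bar Q_T=2R(A-G-K),\qquad \bar Q=-\bar Q_TG-(A-K)^\dagger\bar Q_T.\tag{6}$$

*Proof.* Equation (5) says that the constant $P=Q_T=RK$ solves (1). The second claim follows by subtracting (2) from the equation for $\Sigma^F$. The path $\bar x_t=e^{Gt}\bar x_0$ solves (3) exactly when $r_t=R(A-G-K)\bar x_t$. This $r$ satisfies (4) for every $\bar x_0$ exactly when (6) holds. ∎

On $\mathcal C(F,G)$ the control is $\alpha_t=-K(X_t-\bar x_t)-(A-G)\bar x_t$. So compatible controls and compatible gains are in one-to-one correspondence.

### 3.2 Prescribing the hidden rotations

Even when the noise has no symmetry, one can arrange for exactly $m$ hidden rotations.

**Lemma 3.** *Let $\nu\in\mathbb S^n_{++}$ and $n\ge3m+1$. There exist an orthonormal basis and a matrix $F$ with $F+F^\dagger\preceq-2I$ such that $\mathfrak h(F)$ is spanned by the matrices $e_ie_j^\dagger-e_je_i^\dagger$, for $m$ disjoint pairs $\{i,j\}$.*

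*Proof.* Start from an orthonormal eigenbasis of $\nu$. We form $m$ groups of at most three vectors, so at least four unused eigenvectors are available at each step. Take four of them.

If two have the same eigenvalue, they form a group. Otherwise their eigenvalues are $\lambda_1<\lambda_2<\lambda_3<\lambda_4$. Choose $k\in\{3,4\}$ with $\lambda_1+\lambda_k\neq2\lambda_2$. Rotate the first and $k$-th eigenvectors in their plane until the corresponding diagonal entries of $\nu$ are $\lambda_2$ and $\lambda_1+\lambda_k-\lambda_2$. Group these two vectors with the second eigenvector.

After $m$ steps, make each remaining eigenvector a group by itself. In the new basis, exactly $m$ disjoint pairs $\{i,j\}$ lie in a common group and have $\nu_{ii}=\nu_{jj}$. Moreover, if $i\ne j$ and $\nu_{ij}\ne0$, then $i$ and $j$ lie in a common group and $\nu_{ii}\ne\nu_{jj}$.

Choose rates $d_i\ge1+|\nu|$ that are equal within groups and distinct across groups. Set
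$$s_i(t)=1+(\nu_{ii}-d_i)\,\frac{1-e^{-2d_it}}{d_i}.$$
The path $\operatorname{diag}(s_i)$ equals $\Sigma^F$ provided that $F_{ii}=-d_i$ and
$$F_{ij}s_j(t)+F_{ji}s_i(t)=-2\nu_{ij}\qquad(i\ne j).$$
If $\nu_{ij}=0$, take $F_{ij}=F_{ji}=0$. Otherwise $d_i=d_j$ and $\nu_{ii}\ne\nu_{jj}$. The constant function $1$ is then a linear combination of $s_i$ and $s_j$, so the equation has a solution. Furthermore, $F+F^\dagger=\dot\Sigma^F_0-2\nu\preceq-2I$.

Taking $t=0$ shows that every $H\in\mathfrak h(F)$ is skew. The remaining conditions are $H_{ij}(s_j-s_i)\equiv0$. Finally, $s_i\equiv s_j$ if and only if $(d_i,\nu_{ii})=(d_j,\nu_{jj})$, which happens exactly for the $m$ pairs. ∎

**Remark 1.** For $\sigma=I$ we can simply take $F=-\operatorname{diag}(d_i)$, with rates in $\{1,1+\frac1n,\dots,2-\frac1n\}$ that coincide exactly on the $m$ pairs. Then
$$s_i(t)=e^{-2d_it}+\int_0^te^{-2d_iu}du\in[\tfrac14,1].$$

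## 4 Main results

### 4.1 High-level description

By Section 3, the covariance confines the gain to the affine space $A-F+\mathfrak h(F)$, which has coordinates $\omega\in\mathbb R^m$. Since $RK$ is symmetric for some $R\succ0$, the gain has no nontrivial Jordan block. We choose $A$ so that a Jordan block appears unless $\omega$ solves a given polynomial system. We then use $\bar Q$ and $\bar Q_T$ to give all solutions the same mean trajectories.

A **diagonal quadratic system** is a map
$$f(\omega)=f_0+U_1\omega+U_2\omega^2\in\mathbb R^p,\qquad\omega\in\mathbb R^m,$$
with $m,p\ge1$. We assume that its zero set $V$ is compact, possibly empty. Given $\varepsilon\in(0,1]$, we may dilate the variables and multiply $f$ by a constant so that
$$|f_0|,\ |U_1|,\ |U_2|\le1,\qquad V\subset\{|\omega|\le\varepsilon\}.\tag{7}$$
Let $n=3m+p+1$ and $\Omega=\operatorname{diag}(\omega)$. On $\mathbb R^{3m}$ and $\mathbb R^p\oplus\mathbb R^{3m}\oplus\mathbb R$ respectively, define
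$$N(\omega)=\begin{pmatrix}0&-\Omega&I\\ \Omega&3I&0\\ I&0&0\end{pmatrix},\qquad L(\omega)=\begin{pmatrix}0&M&\varepsilon^2f_0\\0&N(\omega)&\ell\\0&0&0\end{pmatrix},$$
where $M=-3\varepsilon\,(0\ \ U_1\ \ U_2)$ and $\ell=-\varepsilon(0,0,\mathbf 1)$. The matrix $L(\omega)-L(0)$ is skew and rotates $m$ disjoint coordinate planes.

Set $v=\varepsilon(\mathbf 1,-\omega/3,-\omega^2/3)$ and $w(\omega)=(0,v,1)$. Direct multiplication gives $Nv+\ell=0$ and $Mv=\varepsilon^2(U_1\omega+U_2\omega^2)$. Hence
$$L(\omega)w(\omega)=(\varepsilon^2f(\omega),0,0).\tag{8}$$
Let $\hat L(\omega)$ be obtained from $L(\omega)$ by subtracting $\varepsilon^2f(\omega)$ from the upper right block. Then $\hat Lw=0$ for all $\omega$, and $\hat L=L$ on $V$.

### 4.2 Universality

We now address (Q1).

**Lemma 4.** *Assume (7).*

1. *For all $\omega\in\mathbb R^m$ and $R\in\mathbb S^n_{++}$,*
$$\varepsilon^2|f(\omega)|\le|R^{-1}|\,\big|RL(\omega)-L(\omega)^\dagger R\big|\,|w(\omega)| .$$
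2. *Suppose that $\varepsilon\sqrt m$ is below a small absolute constant. For $|\omega|\le\varepsilon$, we have $|L(\omega)|,|\hat L(\omega)|\le C$. There is also a continuous map $\omega\mapsto R(\omega)\in\mathbb S^n_{++}$ such that $R(\omega)\hat L(\omega)$ is symmetric and $|R(\omega)-I|\le C\varepsilon\sqrt m$.*

*Proof.* 1. Let $y=Lw$. By (8), $|y|=\varepsilon^2|f(\omega)|$ and $Ly=0$. Therefore
$$|y|^2/|R^{-1}|\le y^\dagger Ry=y^\dagger(RL-L^\dagger R)w,$$
and the claim follows.

2. The norm bounds are immediate from the definitions. Let $\Theta=\operatorname{diag}(I,-I,I)$. Since $N\Theta$ is symmetric, so is $q(N)\Theta$ for every polynomial $q$. In particular, $S_N=\frac14(5I-N^2)\Theta$ and $NS_N$ are symmetric.

The matrix $N(0)$ is symmetric, with $N(0)^2=\operatorname{diag}(I,9I,I)$, so $S_{N(0)}=I$. As $|N-N(0)|\le\varepsilon$, we get $|S_N-I|\le C\varepsilon$ and $|N^{-1}|\le2$. Set
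$$Z=\begin{pmatrix}I&MN^{-1}&0\\0&I&v\\0&0&1\end{pmatrix},\qquad S(\omega)=Z\operatorname{diag}(I,S_N,1)Z^\dagger .$$
Then $|Z-I|\le C\varepsilon\sqrt m$ and $\hat LZ=Z\operatorname{diag}(0,N,0)$. Thus $\hat LS(\omega)=Z\operatorname{diag}(0,NS_N,0)Z^\dagger$ is symmetric. Take $R(\omega)=S(\omega)^{-1}$. ∎

**Theorem 2.** *Let $f$ be a diagonal quadratic system with compact zero set $V$, and let $n=3m+p+1$. Fix any $T>0$, invertible $B,\sigma\in\mathbb R^{n\times n}$ and $\Sigma_0\in\mathbb S^n_{++}$. There exist matrices $A,F,G$, with $F$ Hurwitz, and an injective affine map $\mathsf K:\mathbb R^m\to\mathbb R^{n\times n}$ such that:*

1. *every cost in $\mathcal C(F)$ has constant gain $\mathsf K(\omega)$ for some $\omega\in V$;*
2. *for every $\omega\in V$, the matrix $\mathsf K(\omega)$ is the gain of a cost in $\mathcal C(F,G)$ whose five matrices are positive definite;*
3. *both $\mathcal C(F)$ and $\mathcal C(F,G)$ are homotopy equivalent to $V$.*

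*Proof.* Take $F$ from Lemma 3. Fix
$$0<\varepsilon\le\frac{\varepsilon_0}{(1+|F|)\sqrt m},$$
where $\varepsilon_0$ is a small rational absolute constant, and normalize $f$ as in (7). Order the basis so that $\mathfrak h(F)=\{L(\omega)-L(0):\omega\in\mathbb R^m\}$. Define
$$A=F+I+\varepsilon L(0),\qquad G=A-2I,\qquad \mathsf K(\omega)=I+\varepsilon L(\omega).\tag{9}$$
Then $\mathsf K(\mathbb R^m)=A-F+\mathfrak h(F)$.

1. By Theorem 1 and Lemma 2, a cost in $\mathcal C(F)$ has constant gain $\mathsf K(\omega)$ for some $\omega\in\mathbb R^m$. Since $R\mathsf K(\omega)=Q_T$ is symmetric, so is $RL(\omega)$. Lemma 4(1) gives $f(\omega)=0$.

2. For any $|\omega|\le\varepsilon$, define a tuple $\gamma_2(\omega)$ as follows. Take $R=R(\omega)$, $K=I+\varepsilon\hat L(\omega)$ and $Q_T=RK$, and define $Q,\bar Q_T,\bar Q$ by (5) and (6). By Lemma 4(2), $Q_T$ and $Q$ are symmetric. The other two matrices are symmetric as well, because
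$$\bar Q_T=4R-2RK,\qquad \bar Q=8R-2K^\dagger RK-\bar Q_TA-A^\dagger\bar Q_T .$$

The matrices $R$, $K$ and $A-F$ are within $C\varepsilon\sqrt m$ of $I$. For $\varepsilon_0$ small enough, each entry of $\gamma_2(\omega)$ is therefore within $1/2$ of the corresponding entry of
$$\big(I,\ -I-F-F^\dagger,\ I,\ 2(I-F-F^\dagger),\ 2I\big).\tag{10}$$
All five matrices in (10) are $\succeq I$, so those of $\gamma_2(\omega)$ are positive definite.

By Lemma 2, $\gamma_2(\omega)$ has constant gain $I+\varepsilon\hat L(\omega)$ and means $e^{Gt}\bar x_0$. If $\omega\in V$, this gain is $\mathsf K(\omega)$, and the covariance is $\Sigma^F$.

3. On either set, the map $\gamma_2\mapsto\mathsf K^{-1}(R^{-1}Q_T)\in V$ is continuous and has the continuous section $\omega\mapsto\gamma_2(\omega)$. Its fibers are convex, since $Q_T=RK$, (5) and (6) are linear in $\gamma_2$ for fixed $K$. The straight-line homotopy along the fibers retracts the set onto the image of the section. ∎

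**Corollary 1.** *With $T,B,\sigma,\Sigma_0$ arbitrary as in Theorem 2, the following hold for suitable $A,F,G$.*

1. *A given compact real algebraic set, or closed smooth manifold, is homeomorphic to the set of compatible gains, provided that $n$ is large enough.*
2. *For $n=4m+1$, there are exactly $2^m$ compatible gains, and the compatible costs have $2^m$ connected components.*

*Proof.* 1. Introduce a variable for each intermediate result in the evaluation of the defining polynomials. Write each product through $2yz=u^2-y^2-z^2$ with $u=y+z$. This gives a diagonal quadratic system whose zero set is the graph of a polynomial map over the original set. Adding equations $0=0$ increases $n$ at will. Manifolds are covered by Theorem A.1.

2. Use the system $\omega^2=\mathbf 1$. ∎

In particular, with one covariance the compatible costs need not be a continuous image of the feasible set of any convex program.

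**Remark 2.** The interaction is what makes the means uninformative. If $\bar Q=\bar Q_T=0$ is known, then $r=0$, and $n$ independent mean trajectories reveal $K$ through (3).

### 4.3 Computational complexity

We turn to (Q2). The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of integer polynomial equations. It contains NP.

**Definition 2.** A **standard instance** has $B=\sigma=\Sigma_0=I$ and is given by rational matrices $A,F,G$ with $F+F^\dagger\prec0$.

Let $g$ be a rational diagonal quadratic system with coefficients bounded by an absolute constant and zeros in $[-4,4]^m$. Take $F$ as in Remark 1, and set
$$\varepsilon=\frac{\varepsilon_0}{3n},\qquad\zeta=\frac{\varepsilon}{4n},\qquad f(\omega)=\frac{\zeta^2}{Cn}\,g(\omega/\zeta).\tag{11}$$
Then (7) holds for a suitable integer $C$, and (9) produces a standard instance in polynomial time.

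We apply this construction in particular to Boolean circuits made of NAND gates. Give each wire a variable $y_i$ with $y_i^2=y_i$, and set the output wire equal to $1$. For a gate with inputs $i,j$ and output $k$, add a variable $u$ and the equations
$$u=y_i+y_j,\qquad 2y_k=2+u-u^2 .$$
The zeros of this **circuit system** $g$ lie in $\{0,1,2\}^m$ and are in bijection with the satisfying assignments.

Approximate zeros can be rounded. If $|g|\le\eta_0$ at some point, with $\eta_0$ a small absolute constant, then every coordinate of that point is within $5\eta_0$ of $\{0,1,2\}$. Each equation has integer coefficients and at most three variables. Its value at the rounded point is thus an integer of size at most $C\eta_0$, hence zero.

**Theorem 3.** *Fix $T>0$.*

1. *For standard instances, deciding whether $\mathcal C(F)\neq\emptyset$ is $\exists\mathbb R$-complete, and so is deciding whether $\mathcal C(F,G)\ne\emptyset$.*
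2. *Consider standard instances for which $\mathcal C(F,G)\ne\emptyset$ and all costs in $\mathcal C(F)$ have the same gain. There is an absolute constant $c$ such that, unless NP = RP, no polynomial-time algorithm computes this gain with error at most $n^{-c}$.*

*Proof.* 1. By Theorem 1 and Lemma 2, nonemptiness is expressed by $Q_T=RK$, (5), possibly (6), the condition $K-A+F\in\mathfrak h(F)$, and the sign constraints defining $\Gamma_2$. The sign constraints become polynomial equations through Gram factorizations and an inverse for $R$.

Since $\dot\Sigma^F$ solves a linear equation with constant coefficients in dimension at most $n^2$, it suffices to test membership in $\mathfrak h(F)$ on the derivatives of $\Sigma^F$ at $0$ of orders $0,\dots,n^2$. These are rational and computable in polynomial time. Both problems are therefore in $\exists\mathbb R$.

For hardness, start from a system as in Theorem A.2. Replace each equation $yz=1$ by $u=y+z$ and $u^2-y^2-z^2=2$, with a new variable $u$. Replace each constraint $y\in[\frac12,2]$ by $s^2=(y-\frac12)(2-y)$, with a new variable $s$. The result is a diagonal quadratic system with zeros in $[-4,4]^m$. Apply (11) and Theorem 2.

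2. Apply (11) to the system of a circuit with exactly one satisfying assignment. By Theorem 2, the instance satisfies the promise. The entries of its gain include the numbers $\varepsilon\zeta y_i$, where $y$ is that assignment, and $\varepsilon\zeta\ge n^{-C}$. An approximation of the gain thus reveals $y$. Theorem A.3 concludes. ∎

Hardness does not depend on asking for an exact fit. Let $\Gamma_2(\kappa)$ be the set of admissible costs for which $R^{-1}$ and all five matrices have norm at most $\kappa$.

**Theorem 4.** *There is an absolute constant $c$ such that the standard instance built from a circuit has the following properties.*

1. *If the circuit is satisfiable, then $\mathcal C(F,G)\cap\Gamma_2(11)\ne\emptyset$ for every $T$.*
2. *If it is not, then for all $\kappa\ge11$ and $T\ge c\log(n\kappa)$, the covariance of every cost in $\Gamma_2(\kappa)$ satisfies*
$$\sup_{t\le T}|\Sigma_t-\Sigma^F_t|>(n\kappa)^{-c}.$$

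*Hence, for $\kappa$ polynomial in $n$ and such horizons, it is NP-hard to distinguish an exact fit from an inverse-polynomial error.*

*Proof.* Part 1 follows from (10), since $|F|\le2$. For part 2, suppose that a cost in $\Gamma_2(\kappa)$ has error at most $\delta=(n\kappa)^{-c}$. For $c$ large we have $T\ge2$ and $\frac15I\preceq\Sigma_t\preceq2I$. Also $|A|\le2$ by (9).

*A priori bounds.* The matrix $P_t$ gives the optimal value of the noiseless LQ problem on $[t,T]$. Testing with the feedback $\alpha=-(A+I)x$ shows that $|P_t|\le6\kappa$. Equations (1) and (2) then give $|K_t|\le6\kappa^2$ and $|\ddot\Sigma_t|\le C\kappa^4$. For $t\in[0,1]$, Taylor's formula with step $\sqrt\delta$ and Lemma 1 with $\beta=\frac12$ yield
$$|\dot\Sigma_t-\dot\Sigma^F_t|\le C\kappa^4\sqrt\delta,\qquad|K_t-K_0|\le C\kappa^2e^{-T/2}.$$

*Locating the gain.* Let $H=K_0-A+F$. Subtracting the two covariance equations, we obtain
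$$|H\Sigma^F_t+\Sigma^F_tH^\dagger|\le\eta:=C\kappa^4\big(\sqrt\delta+e^{-T/2}\big),\qquad t\in[0,1].$$
Taking $t=0$ and $t=1$ gives
$$|H_{ij}+H_{ji}|\le\eta,\qquad |H_{ij}|\,|s_i(1)-s_j(1)|\le2\eta .$$
By Remark 1, $|s_i(1)-s_j(1)|\ge2e^{-4}/n$ whenever $d_i\ne d_j$. So there is an $\omega$ with
$$|K_0-\mathsf K(\omega)|\le Cn^2\eta,\qquad \max_i|\omega_i|\le C\kappa^2/\varepsilon .$$

*Rounding.* The matrix $RK_0=P_0$ is symmetric, so $\varepsilon|RL(\omega)-L(\omega)^\dagger R|\le C\kappa n^2\eta$. Since $|w(\omega)|\le(n\kappa)^C$, Lemma 4(1) and (11) give $|g(\omega/\zeta)|\le(n\kappa)^C\eta$. For $c$ large this is at most $\eta_0$, so the circuit is satisfiable. ∎

### 4.4 Instability

We now address (Q3).

**Theorem 5.** *Let $n=4m+1$, and let $T,B,\sigma,\Sigma_0$ be arbitrary as in Theorem 2. There exist a matrix $A$ and a continuous family of costs $(\gamma_2^\theta)_{0\le\theta\le\theta_0}$, with positive definite matrices and constant gains $K^\theta$, such that:*

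1. *every admissible cost with the same covariance as $\gamma_2^0$ has gain $K^0$;*
2. *all the costs $\gamma_2^\theta$ have the same mean trajectories, for every $\bar x_0$;*
3. *for some $c_1,c_2>0$ independent of $\theta$,*
$$|K^\theta-K^0|\ge c_1\theta,\qquad\|\Sigma^\theta-\Sigma^0\|_{C^1([0,T])}\le c_2\,\theta^{2^m}.$$

*Thus the control of $\gamma_2^0$ is identifiable, but no Hölder estimate with exponent above $2^{-m}$ holds at this cost.*

*Proof.* Apply the construction of Theorem 2 to
$$f(\omega)=(\omega_2-\omega_1^2,\ \dots,\ \omega_m-\omega_{m-1}^2,\ \omega_m^2).$$
Here $V=\{0\}$, and (7) holds. For $0\le\theta\le\theta_0=\varepsilon/2$, set
$$\omega^\theta=(\theta,\theta^2,\dots,\theta^{2^{m-1}}),\qquad\gamma_2^\theta=\gamma_2(\omega^\theta).$$
Then $|\omega^\theta|\le\varepsilon$, and parts 1 and 2 follow from Theorem 2 and its proof.

The gain $K^\theta=I+\varepsilon\hat L(\omega^\theta)$ differs from $K^0$ by $\varepsilon\theta$ in one entry. On the other hand,
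$$|K^\theta-\mathsf K(\omega^\theta)|=\varepsilon^3|f(\omega^\theta)|=\varepsilon^3\theta^{2^m}.$$
The constant drift $A-\mathsf K(\omega^\theta)$ lies in $F+\mathfrak h(F)$, so it generates exactly the covariance $\Sigma^F=\Sigma^0$. Gronwall's inequality applied to (2) gives the last bound. ∎

**Remark 3.** The Gaussian marginals of the two games are at Kullback–Leibler divergence $O(\theta^{2^{m+1}})$, uniformly in time and in the initial mean. Telling $\gamma_2^\theta$ from $\gamma_2^0$ with independent draws from the marginals therefore takes at least of order $\theta^{-2^{m+1}}$ draws.

### 4.5 A second covariance

Our examples violate both rank conditions of [7], since they have one covariance and a constant gain. A small extension of the argument in [7, §4.2] shows that the missing covariance is what causes the non-uniqueness and non-convexity.

**Proposition 1.** *Let $\sigma$ be arbitrary. Suppose that the observed initial means span $\mathbb R^n$, and that two of the initial covariances are positive definite with $(\Sigma_0^1)^{-1}\Sigma_0^2$ having simple eigenvalues. Then, for every admissible cost, the observations determine the control for all initial conditions. The compatible costs form the intersection of $\Gamma_2$ with a linear subspace.*

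*Proof.* We may assume that $\Sigma_0^1=I$ and that $\Sigma_0^2$ is diagonal with distinct entries. If $H\Sigma^i_0+\Sigma^i_0H^\dagger=0$ for $i=1,2$, then $H$ is skew and commutes with $\Sigma_0^2$, so $H=0$. This injectivity persists for small $t$. Hence (2) determines $K_t$ near $0$, and on $[0,T]$ by analyticity.

Equation (3) then gives $Sr$ for the observed means, and for all means by linearity. A cost is compatible exactly when $P=RK$ and $r=R(Sr)$ satisfy (1) and (4), with $K$ and $Sr$ now known. These conditions are linear in $\gamma_2$, because $PSP=RK^2$. ∎

**Table 1.** The role of the second covariance, with $A,B,\sigma$ known and $n$ independent initial means.

| Initial covariances | Compatible controls | Compatible costs |
|---|---|---|
| Two, as in Proposition 1 | Unique for every cost | A convex cone |
| One, in the worst case | Any compact real algebraic set, up to homeomorphism | Existence is $\exists\mathbb R$-complete |

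## 5 An explicit example

Take $n=5$, $B=\sigma=\Sigma_0=I$, and $f(\omega)=\omega^2-\varepsilon^2$ with $\varepsilon$ small. The construction gives $F=-\operatorname{diag}(1,\frac65,\frac65,\frac75,\frac85)$ and
$$L(\omega)=\begin{pmatrix}0&0&0&-3\varepsilon&-\varepsilon^4\\0&0&-\omega&1&0\\0&\omega&3&0&0\\0&1&0&0&-\varepsilon\\0&0&0&0&0\end{pmatrix},\qquad A=F+I+\varepsilon L(0).$$
The observed covariance is diagonal, and its second and third entries coincide at all times. Every gain $I+\varepsilon L(\omega)$ reproduces it. However, the eigenvalue $0$ of $L(\omega)$ has a Jordan block of size two unless $\omega=\pm\varepsilon$. Exactly two controls therefore explain the covariance $\Sigma^F$ and the means $e^{(A-2I)t}\bar x_0$, and no control between them does.

## 6 Conclusion

We showed that the convex approach of [7] does not extend, in general, to observations with a single initial covariance. The compatible controls can form any compact real algebraic set, the inverse problem is $\exists\mathbb R$-complete, and an identifiable control can be both hard to compute and very unstable. Additional initial means do not help.

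Two questions remain open. Our drift matrix depends on $\Sigma_0$, so we have not shown that the problem stays hard when the observer chooses $\Sigma_0$ after seeing $A$. Also, Theorem 4 assumes a bound on the costs and a logarithmic horizon, and we do not know whether approximate fitting is hard without these restrictions.

## Appendix A. Cited results

**Theorem A.1** (Nash–Tognoli; see [13, Ch. 14]). *Every compact smooth manifold without boundary is diffeomorphic to a nonsingular real algebraic set.*

**Theorem A.2** ([14]). *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $y=1$, $y+z=u$ and $yz=1$ has a solution with all variables in $[\frac12,2]$.*

**Theorem A.3** ([15]). *If a polynomial-time algorithm finds the satisfying assignment of every Boolean circuit that has exactly one, then NP = RP.*
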